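# The actor–critic algorithm on Borel state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Borkar and Konda for the actor–critic algorithm is extended from finite Markov decision processes to Borel state spaces and compact action spaces, with no continuity in the state. The algorithm works on finite partitions that are refined while it runs. With probability one, the critic and the cost of the current policy converge in $L^1$ to the optimal value. The data may come from a simulator or from one trajectory, and the time scales need not be separated. The actor renormalises where the original one projects; an example shows that the projected version can fail.

**Keywords.** Actor–critic algorithm; stochastic approximation; Markov decision processes; Borel state space; state aggregation.

## 1. Introduction

A Markov decision process (MDP) is often easy to simulate even when its transition law cannot be written down. The actor–critic algorithm of Barto *et al* (1983) exploits this through two coupled recursions. The critic estimates the cost of the current policy, and the actor shifts probability towards the actions that the critic favours. Borkar & Konda (1997) treated this pair as a stochastic approximation with a slow actor. Their main theorem asserts almost sure convergence to the value function and to the set of optimal policies. They note that the algorithm is confined to finite state and action spaces. For large problems they propose a fixed aggregation of states, which gives up exact optimality.

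The finite theory has since advanced considerably. Konda & Borkar (1999) studied several actors, including one of Gibbs form, and Bhatnagar *et al* (2023) reversed the time scales for the latter. Liu *et al* (2025) showed that one temporal difference step per mirror descent step suffices. Hamza & Chen (2026) obtained nearly optimal last-iterate rates on a single time scale and from a single trajectory.

Less is known on general spaces. Konda & Tsitsiklis (2003) allow Polish spaces, but their conclusion concerns stationary points in a parametric family. Global bounds, such as those of Fu *et al* (2020) and Ju & Lan (2022), depend on how well a chosen function class represents the problem. Zorba *et al* (2026) treat Polish spaces with entropy regularisation, linearly realisable action values and exactly computed integrals, and leave sampling for future work. Baras & Borkar (2000) and Guan *et al* (2026) adapt an aggregation on a slower time scale in order to find a good small model.

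For Q-learning there are consistency results under continuity in the state (Szepesvári & Smart 2004; Shah & Xie 2018; Kara *et al* 2023). The last of these needs only a continuous cost and a weakly continuous kernel. It lets the algorithm converge for a fixed quantiser and refines the quantiser afterwards.

Our aim is to remove finiteness from the theorem of Borkar and Konda without putting smoothness or realisability in its place. We run the aggregated algorithm on partitions that are refined as it proceeds, with no restarts and with finitely many operations per step. The cost and the kernel need only be measurable in the state.

With a simulator, the partitions may be refined at any speed. For finitely many actions, the only condition on the dynamics is that they do not send positive mass into sets that are never sampled. With one trajectory, ergodicity and an absolutely continuous invariant law suffice, and for critic steps of order $1/n$ no mixing rate is needed. In both cases the last iterate converges almost surely to the exact, unregularised optimum. We know of no earlier result of this kind for an actor–critic algorithm.

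We make one change in the actor. Borkar and Konda project onto the simplex and add a vanishing perturbation, whereas we divide by the total mass and add nothing. Some change is necessary: in § 6.1 their recursion meets their stated hypotheses and converges to the worst policy.

Section 2 describes the model and the two algorithms. Section 3 prepares the averaging tools, and § 4 proves convergence. Section 5 discusses the partitions, § 6 gives examples and § 7 lists open questions.

Several ingredients are borrowed. Combining the regret bound for multiplicative weights with an occupation measure is due to Even-Dar *et al* (2009); see also Agarwal *et al* (2021). That such an actor averages its past errors is central to Azar *et al* (2012). The induction over shrinking bounds follows Tsitsiklis (1994). Markov noise is handled by the Poisson equation (Benveniste *et al* 1990) and by conditioning on a lagged past (Bhandari *et al* 2018). Consistency without smoothness has its model in partitioning estimates for regression (Györfi *et al* 2002). What we add is a way to close the loop between actor and critic in $L^1$, where the Bellman operator need not contract and the iterates are not known to be precompact.

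## 2. MDPs and the actor–critic algorithm

Let $S$ be a standard Borel space and $A$ a compact metric space. Let $k:S\times A\to R$ be a bounded Borel cost, $p(dy\mid x,u)$ a transition kernel and $\alpha\in(0,1)$ a discount factor. We assume throughout:

**(A)** For each $x\in S$ and each Borel $B\subset S$, the maps $u\mapsto k(x,u)$ and $u\mapsto p(B\mid x,u)$ are continuous.

This is a standard condition for the existence of optimal policies, and it is vacuous for finite $A$. Write $m(f)=\int f\,dm$, and for bounded Borel $f$ put
$$Pf(x,u)=\int f(y)\,p(dy\mid x,u),\qquad \bar Pf(x)=\max_u Pf(x,u).$$
By (A), $Pf$ is continuous in $u$, so $\bar Pf$ is Borel. The minimal discounted cost $V$ is bounded and Borel, and satisfies $V=\min_u(k+\alpha PV)$ (Hernández-Lerma & Lasserre 1996, theorem 4.2.3). Thus the gap
$$\Delta(x,u)=k(x,u)+\alpha PV(x,u)-V(x)$$
is nonnegative and continuous in $u$, with $\min_u\Delta(x,u)=0$.

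Fix a probability $\mu$ on $S$ and a probability $\lambda$ on $A$ with full support. A *policy* is a Borel function $\pi\ge0$ on $S\times A$ with $\int\pi(x,u)\lambda(du)=1$ for all $x$. For $F$ on $S\times A$ let $F_\pi(x)=\int F(x,u)\pi(x,u)\lambda(du)$. Put $P_\pi f=(Pf)_\pi$ and $T_\pi f=k_\pi+\alpha P_\pi f$. The cost $V_\pi$ of $\pi$ is the fixed point of $T_\pi$. Since $T_\pi V-V=\Delta_\pi$,
$$V_\pi-V=\sum_{j\ge0}\alpha^jP_\pi^j\Delta_\pi. \tag{1}$$

Let $\{\mathcal S_n\}$ and $\{\mathcal A_n\}$ be nested sequences of finite Borel partitions of $S$ and $A$, into cells of positive $\mu$- and $\lambda$-measure respectively. Repetitions are allowed. We require that the $\mathcal S_n$ generate the Borel sets up to $\mu$-null sets, and that the largest diameter of a cell of $\mathcal A_n$ tend to zero. Let $E_n$ denote averaging with respect to $\mu$ over the cells of $\mathcal S_n$.

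The step-sizes $a(n),b(n)\in(0,1)$ are nonincreasing, with
$$\sum_n a(n)=\sum_n b(n)=\infty,\qquad \sum_n\big(a(n)^2+b(n)^2\big)<\infty. \tag{2}$$
Put $t_n=\sum_{m<n}a(m)$ and $\rho_n=a(n)/b(n)$. In place of separated time scales we use the condition
$$\sum_{m<n}|\rho_{m+1}-\rho_m|=o(t_n). \tag{3}$$

Condition (3) holds if $\rho_n$ is eventually nonincreasing, for instance if $a(n)=b(n)$. It also holds whenever $nb(n)\to\infty$, however fast the actor is. Indeed, $(\rho_m-\rho_{m+1})^+\le(a(m)-a(m+1))/b(m)$, so the left side of (3) is at most
$$\frac{a(n)}{b(n)}+2\sum_{m<n}\frac{a(m)-a(m+1)}{b(m)},$$
while $t_n=na(n)+\sum_{m<n}(m+1)(a(m)-a(m+1))$.

Both algorithms start from a deterministic $V_0$ and a deterministic policy $\pi_0>0$, constant on the cells and the products of cells of level zero. Let $g(t)=\max(1+t,1/2)$; the choice $g(t)=e^t$ is equally admissible. The sign $\propto$ means that $\pi_{n+1}(x,\cdot)$ is normalised to have $\lambda$-integral one. The history before step $n$ is denoted by $\mathcal F_n$, and the laws of the draws below are conditional on it.

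*The centralised algorithm.* At step $n$, do the following for each $C\in\mathcal S_n$. Draw $Y$ from $\mu(\cdot\mid C)$, then $Z$ with density $\pi_n(Y,\cdot)$, then $\xi$ from $p(\cdot\mid Y,Z)$. For each $D\in\mathcal A_n$, draw $Z_D$ from $\lambda(\cdot\mid D)$ independently of $Y$, and $\eta_D$ from $p(\cdot\mid Y,Z_D)$. For $x\in C$ and $u\in D$ set
$$V_{n+1}(x)=V_n(x)+b(n)\big[k(Y,Z)+\alpha V_n(\xi)-V_n(x)\big], \tag{4}$$
$$\pi_{n+1}(x,u)\propto\pi_n(x,u)\,g\big(a(n)[V_n(x)-k(Y,Z_D)-\alpha V_n(\eta_D)]\big). \tag{5}$$
One may replace $k(Y,Z)$ by $k_{\pi_n}(Y)$. For finite spaces and singleton cells this gives the critic of Borkar & Konda (1997), and (5) is their actor with the change described in § 1. Here we put $\nu=\mu$ and assume:

**(C1)** If $\nu(B)=0$, then $p(B\mid x,u)=0$ for $\nu\otimes\lambda$-almost all $(x,u)$.

**(C2)** Either (3) holds, or $S$ is countable and $a(n)=o(b(n))$.

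*The asynchronous algorithm.* We observe one trajectory $(X_n,Z_n)$ with arbitrary initial law, controlled by a known policy $\beta\ge\beta_0>0$. The state $X_n$ is $\mathcal F_n$-measurable. Let $C\in\mathcal S_n$ and $D\in\mathcal A_n$ be the cells containing $X_n$ and $Z_n$, and let
$$\delta_n=k(X_n,Z_n)+\alpha V_n(X_{n+1})-V_n(X_n).$$
Only the states $x\in C$ are updated:
$$V_{n+1}(x)=V_n(x)+\frac{b(n)\,\pi_n(X_n,Z_n)}{\mu(C)\,\beta(X_n,Z_n)}\,\delta_n, \tag{6}$$
$$\pi_{n+1}(x,u)\propto\pi_n(x,u)\,g\Big(-\frac{a(n)\,I\{u\in D\}}{\mu(C)\lambda(D)\,\beta(X_n,Z_n)}\,\delta_n\Big). \tag{7}$$
In each update, $\delta_n$ may be replaced by any $\mathcal F_{n+1}$-measurable quantity within $\epsilon_n$ of it, where $\epsilon_n\to0$ is deterministic.

Let $\kappa_n$ be the largest value of $1/(\beta_0\mu(C)\lambda(D))$ over cells of level $n$. We assume:

**(D1)** $P_\beta$ has an invariant probability $\nu\ll\mu$, and for every $x$ the total variation norm $d_L(x)=\|P_\beta^L(x,\cdot)-\nu\|$ tends to zero as $L\to\infty$.

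**(D2)** Condition (3) holds, and $\sum_n\kappa_n^2(a(n)^2+b(n)^2)<\infty$.

**(D3)** Either $\sup_n nb(n)<\infty$ or $\sum_L\nu(d_L^2)^{1/2}<\infty$.

The algorithm does not need to know $\nu$. Invariance and $\beta\ge\beta_0$ show that this $\nu$ also satisfies (C1).

## 3. Stochastic approximation

We treat the two algorithms together, each under its own assumptions. In the centralised case put $\kappa_n=1$ and $\epsilon_n=0$. Let $c=d\mu$-density of $\nu$, that is, $c=d\nu/d\mu$. The letter $K$ and the symbol $O(\cdot)$ refer to deterministic constants independent of $n,x,u$.

The policy $\pi_n$ is constant on products of cells of level $n$. In particular $\pi_n(x,u)\le1/\lambda(D)$ for $u\in D\in\mathcal A_n$, so the effective step in (4) or (6) is at most $\kappa_nb(n)$, which tends to zero. Once it is at most one, $V_{n+1}(x)$ is a convex combination of $V_n(x)$ and a number bounded by $\|k\|_\infty+\epsilon_n+\alpha\|V_n\|_\infty$. Hence $\|V_n\|_\infty\le K$.

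We next define functions $w_n(x)$ and $Y_n(x)$, constant on each $C\in\mathcal S_n$, with $Y_n(x)\in C$ for $x\in C$. In the centralised case $w_n=1$, and $Y_n(x)$ is the state drawn in $C$. In the asynchronous case $w_n(x)=I\{X_n\in C\}/\mu(C)$, and $Y_n(x)$ equals $X_n$ if $X_n\in C$ and a fixed point of $C$ otherwise.

Let $R_n=T_{\pi_n}V_n-V_n$. Let $H_n(y,u)$ be the $\lambda$-average of $(V_n-k-\alpha PV_n)(y,\cdot)$ over the cell of $\mathcal A_n$ containing $u$. Averaging over the sampled actions and next states puts both algorithms in the form
$$V_{n+1}(x)-V_n(x)=b(n)\big\{w_n(x)[R_n(Y_n(x))+O(\epsilon_n)]+M_n(x)\big\}, \tag{8}$$
$$\pi_{n+1}\propto\pi_n\,g(a(n)G_n),\qquad G_n(x,u)=w_n(x)[H_n(Y_n(x),u)+O(\epsilon_n)]+N_n(x,u). \tag{9}$$
Here $M_n$ and $N_n$ are $\mathcal F_{n+1}$-measurable, are bounded by $K\kappa_n$, and have mean zero given $\mathcal F_n$.

Define the random probability $\gamma_n$ by $\gamma_n(f)=\int w_n(x)f(Y_n(x))\mu(dx)$. In the asynchronous case $\gamma_n(f)=f(X_n)$. For bounded $\varphi$ and $f$,
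$$\int\varphi(x)w_n(x)f(Y_n(x))\,\mu(dx)=\gamma_n(f\,E_n\varphi). \tag{10}$$
On bounded sets $g$ is bounded away from zero and $g(t)=1+t+O(t^2)$. Therefore
$$\log\pi_{n+1}-\log\pi_n=a(n)\big[G_n-(G_n)_{\pi_n}\big]+O(\kappa_n^2a(n)^2). \tag{11}$$

Give pairs $(v,\pi)$ with $\|v\|_\infty\le K$ the distance $\|v-v'\|_\infty+\sup_x\int|\pi-\pi'|\,d\lambda$. By (8) and (11), the two terms of this distance between successive iterates are $O(\kappa_nb(n))$ and $O(\kappa_na(n))$. Call a sequence of functions $f_n$ on $S$ *regular* if $f_n=\Phi_n(V_n,\pi_n)$, where the maps $\Phi_n$ are deterministic, and are bounded and Lipschitz into the supremum norm uniformly in $n$.

For a sequence $\{z_m\}$ write $\langle z_m\rangle_n=t_n^{-1}\sum_{m<n}a(m)z_m$. Call a real sequence *negligible* if, as $n\to\infty$,
$$\langle z_m\rangle_n\to0\qquad\text{and}\qquad\sup_{n'>n}\frac{\big|\sum_{m=n}^{n'-1}b(m)z_m\big|}{1+\sum_{m=n}^{n'-1}b(m)}\to0. \tag{12}$$
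Negligible sequences form a vector space. It contains the sequences tending to zero, and those for which $\sum a(m)z_m$ and $\sum b(m)z_m$ both converge. It therefore contains every sequence of order $\kappa_m^2(a(m)+b(m))$ and, almost surely, any martingale difference sequence bounded by $K\kappa_m$.

*Lemma 1. Given $K$ and $\varepsilon>0$, there is $K'$ such that $\nu(\bar Pf)\le\varepsilon+K'\nu(f)$ whenever $0\le f\le K$.*

*Proof.* It suffices to show that $0\le f_n\le K$ and $\nu(f_n)\to0$ imply $\nu(\bar Pf_n)\to0$. By passing to subsequences we may assume that $f_n\to0$ $\nu$-almost everywhere. Then $F_n=\sup_{m\ge n}f_m$ decreases to a $\nu$-null function $F$.

By (C1), continuity in $u$ and the full support of $\lambda$, we have $PF(x,\cdot)\equiv0$ for $\nu$-almost all $x$. For such $x$, Dini's theorem gives $\bar Pf_n(x)\le\bar PF_n(x)\to0$. Bounded convergence completes the proof. □

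*Lemma 2. If $\{f_n\}$ is regular, then $\gamma_n(f_n)-\nu(f_n)$ is negligible with probability one. Also, $\langle w_m\rangle_n\to c$ in $L^1(\mu)$ with probability one.*

*Proof.* In the centralised case the first sequence consists of bounded martingale differences, and $w_m=c=1$. Consider the asynchronous case.

We first show that $z_m=f(X_{m-L})-\nu(f)$, $m\ge L$, is almost surely negligible for a fixed bounded $f$ and a fixed $L$. Negligibility is a tail event, and the law of $X_n$ tends to $\nu$ in total variation. We may therefore assume for this step that the chain is stationary. It is ergodic by (D1), so $\sum_{j<m}z_j=o(m)$.

If $|\sum_{j<m}z_j|\le\varepsilon m$ for $m\ge n$, and $e(m)>0$ is nonincreasing, summation by parts gives
$$\Big|\sum_{m=n}^{n'-1}e(m)z_m\Big|\le\varepsilon\Big(2ne(n)+\sum_{m=n}^{n'-1}e(m)\Big).$$
Taking $e=a$ proves the first half of (12). Taking $e=b$ proves the second half when $nb(n)$ is bounded.

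Under the other alternative in (D3), the series $h=\sum_j(P_\beta^jf-\nu(f))$ converges in $L^2(\nu)$, and
$$z_{m+L}=[h(X_{m+1})-P_\beta h(X_m)]+[h(X_m)-h(X_{m+1})].$$
Weighted by $b(m+L)$, the first brackets sum to an $L^2$-bounded martingale. The weighted series of the second brackets converges by summation by parts, because $\sum(b(m+L-1)-b(m+L))|h(X_m)|$ and $\sum b(m+L)^2h(X_{m+1})^2$ have finite means. Thus $\sum b(m)z_m$ converges, and (12) holds again.

Now let $\{f_m\}$ be regular. Fix $L\ge1$ and put $f'_m=\Phi_m(V_{m-L},\pi_{m-L})$, so that $\|f_m-f_m'\|_\infty\to0$. The bounded variables
$$f'_m(X_m)-P_\beta^Lf'_m(X_{m-L})$$
are martingale differences along each residue class modulo $L$, hence form a negligible sequence. Moreover,
$$|P_\beta^Lf'_m(X_{m-L})-\nu(f'_m)|\le Kd_L(X_{m-L}),$$
with $K$ independent of $L$. By the first step, the right side is $K\nu(d_L)$ plus a negligible sequence. So for $\gamma_m(f_m)-\nu(f_m)$, both expressions in (12) are asymptotically at most $K\nu(d_L)$ in absolute value. Let $L\to\infty$.

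Finally, $\|w_m\|_{L^2(\mu)}^2\le\kappa_m$. Along each residue class, the partial sums of $a(m)(w_m-E[w_m\mid\mathcal F_{m-L}])$ form a martingale in $L^2(\mu)$. Its squared norm is a submartingale with bounded means, and so is almost surely bounded. On a cell $C$,
$$E[w_m\mid\mathcal F_{m-L}]=\frac{P_\beta^L(X_{m-L},C)}{\mu(C)},\qquad E_mc=\frac{\nu(C)}{\mu(C)}.$$
These two functions are within $d_L(X_{m-L})$ of each other in $L^1(\mu)$, and $E_mc\to c$ in $L^1(\mu)$. Hence $\limsup_n\mu(|\langle w_m\rangle_n-c|)\le\nu(d_L)$. Again let $L\to\infty$. □

*Lemma 3. Let $J_n\ge0$ satisfy $J_{n+1}-J_n\to0$ and $J_{n+1}-J_n\le b(n)(z_n-I_n)$, where $\{z_n\}$ is negligible. Suppose that for each $\varepsilon>0$ there is $\eta>0$ such that $I_n\ge\eta$ whenever $J_n\ge\varepsilon$. Then $J_n\to0$.*

*Proof.* Suppose $n$ is large and $J_m\ge\varepsilon$ for $n\le m<n'$. Then (12) gives
$$J_{n'}\le J_n+\varepsilon-\frac\eta2\sum_{m=n}^{n'-1}b(m).$$
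Thus $J_n<\varepsilon$ infinitely often. Every sufficiently late excursion above $\varepsilon$ starts below $2\varepsilon$, and so stays below $3\varepsilon$. □

## 4. Convergence analysis

We first show that the critic cannot remain below $V$. A regret bound then shows that it converges to $V$ on average. This is enough for the last iterate of the actor, which depends on the past through a weighted sum. The last iterate of the critic follows from that of the actor. One comparison lemma serves for both the first and the last of these steps.

*Lemma 4. Let $s\in\{1,-1\}$, and let $W_n=V$. In the centralised case with $S$ countable and $a(n)=o(b(n))$, one may instead take $W_n=V_{\pi_n}$. With probability one,*
$$\nu\big([s(T_{\pi_n}W_n-W_n)]^+\big)\to0\quad\Longrightarrow\quad\nu\big([s(V_n-W_n)]^+\big)\to0 .$$

*Proof.* Both choices of $W_n$ satisfy
$$\|W_{n+1}-W_n\|_\infty=o(b(n)),\qquad\mu(|W_n-E_nW_n|)\to0. \tag{13}$$
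For $W_n=V$ this is martingale convergence. For $W_n=V_{\pi_n}$, the first assertion holds because $\pi\mapsto V_\pi$ is Lipschitz. For the second, let $C_n(x)$ be the cell of $x$. On a countable space every bounded $W$ satisfies
$$\mu(|W-E_nW|)\le2\|W\|_\infty\sum_x\mu(\{x\})\Big(1-\frac{\mu(\{x\})}{\mu(C_n(x))}\Big),$$
and the sum tends to zero.

Put $U_n=s(V_n-W_n)$, so that $|U_n|\le K$. We show, for a deterministic $\ell\ge0$, that $\nu((U_n-\ell)^+)\to0$ implies $\nu((U_n-\alpha\ell)^+)\to0$. Applying this with $\ell=K,\alpha K,\alpha^2K,\dots$ proves the lemma.

Let $\psi(t)=\frac12((t-\alpha\ell)^+)^2$ and $\chi=I\{c>0\}$. Define
$$J_n=\mu(\chi\psi(U_n)),\qquad\varphi_n=E_n(\chi\psi'(U_n)).$$
We have $\psi(t+h)\le\psi(t)+\psi'(t)h+h^2/2$. With (8), (10) and (13), this yields
$$J_{n+1}-J_n\le b(n)\big[\gamma_n(s\varphi_nR_n)+s\mu(\chi\psi'(U_n)M_n)+K\kappa_n^2b(n)+o(1)\big].$$
The last three terms in the bracket are negligible. The sequence $s\varphi_nR_n$ is regular, so by lemma 2 we may replace $\gamma_n$ by $\nu$ at the price of another negligible term.

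By (13) and $E_n\chi\to\chi$, the function $\chi\psi'(U_n)$ is within $o(1)$ in $L^1(\mu)$ of $(E_n\chi)\,\psi'(s(V_n-E_nW_n))$, which is constant on cells. Hence $\varphi_n-\chi\psi'(U_n)\to0$ in $L^1(\mu)$. These functions are bounded, $\nu\ll\mu$, and $\chi=1$ $\nu$-almost everywhere. Therefore
$$\nu(s\varphi_nR_n)=\nu(\psi'(U_n)\,sR_n)+o(1).$$

Next,
$$sR_n=s(T_{\pi_n}W_n-W_n)+\alpha P_{\pi_n}U_n-U_n\le e_n+\alpha\ell-U_n,$$
where $e_n=[s(T_{\pi_n}W_n-W_n)]^++\bar P((U_n-\ell)^+)$. The hypotheses and lemma 1 give $\nu(e_n)\to0$. Since $\psi'\ge0$ and $\psi'(t)(\alpha\ell-t)=-2\psi(t)$, we obtain
$$J_{n+1}-J_n\le b(n)\big[z_n-2\nu(\psi(U_n))\big]$$
with $\{z_n\}$ negligible.

The measures $\chi\mu$ and $\nu$ are equivalent and $\psi(U_n)$ is bounded. So $\nu(\psi(U_n))$ is bounded away from zero whenever $J_n$ is. Lemma 3 gives $J_n\to0$, whence $\nu((U_n-\alpha\ell)^+)\to0$. □

Since $T_{\pi_n}V-V=\Delta_{\pi_n}\ge0$, the case $s=-1$ shows that, with probability one,
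$$\nu((V-V_n)^+)\to0. \tag{14}$$

*Lemma 5. If $h$ is constant on the cells of some $\mathcal S_j$, then $\langle\gamma_m(hR_m)\rangle_n\to0$ with probability one.*

*Proof.* Suppose (3) holds, and put $v_m=\mu(hV_m)$. For $m\ge j$, (8) and (10) give
$$a(m)\big[\gamma_m(hR_m)+O(\epsilon_m)+\mu(hM_m)\big]=\rho_m(v_{m+1}-v_m).$$
The $v_m$ are bounded. Summation by parts therefore bounds the sum of the right sides over $j\le m<n$, in absolute value, by
$$K\Big(\rho_j+\sum_{m<n}|\rho_{m+1}-\rho_m|\Big)=o(t_n).$$
The second and third terms in the bracket on the left are negligible, which proves the claim.

In the remaining case of (C2), apply lemma 4 with $W_n=V_{\pi_n}$ and both signs. This gives $\nu(|V_n-V_{\pi_n}|)\to0$. Since $R_n=(\alpha P_{\pi_n}-I)(V_n-V_{\pi_n})$, lemma 1 gives $\nu(|R_n|)\to0$. Now use lemma 2. □

*Lemma 6. With probability one, $\langle\nu(|V_m-V|)\rangle_n\to0$.*

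*Proof.* Let $\sigma\ge0$ be constant on the products of cells of some level $j$. Put
$$h(x)=\int\sigma(x,u)\lambda(du),\qquad f_n(x)=\int\sigma(x,u)\,(V_n-k-\alpha PV_n)(x,u)\,\lambda(du).$$
The numbers $\Lambda_n=\iint\sigma\log\pi_n\,d\lambda\,d\mu$ are finite. They are at most $\|\sigma\|_\infty$, because $\log\pi_n\le\pi_n$.

For $n\ge j$ and $x,y$ in the same cell of $\mathcal S_n$,
$$\int\sigma(x,u)H_n(y,u)\lambda(du)=f_n(y),\qquad\int\pi_n(x,u)H_n(y,u)\lambda(du)=-R_n(y).$$
Thus (9) and (11) give
$$\Lambda_{n+1}-\Lambda_n=a(n)\big[\gamma_n(f_n)+\gamma_n(hR_n)+z_n\big]$$
with $\{z_n\}$ negligible. Sum over $n$ and divide by $t_n$. The sequence $\{f_n\}$ is regular, so lemmas 2 and 5 yield
$$\limsup_n\Big\langle\iint\sigma\,(V_m-k-\alpha PV_m)\,d\lambda\,d\nu\Big\rangle_n\le0. \tag{15}$$

With probability one, (15) holds simultaneously for all such $\sigma$ with rational values. These are dense among the nonnegative elements of $L^1(\nu\otimes\lambda)$, and $V_m-k-\alpha PV_m$ is uniformly bounded. Hence (15) holds for every nonnegative $\sigma\in L^1(\nu\otimes\lambda)$.

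Fix $\varepsilon>0$. The set $\{u:\Delta(x,u)<\varepsilon\}$ is nonempty and open, so its $\lambda$-measure $q(x)$ is positive. Define a policy and its occupation measure by
$$\varpi(x,u)=\frac{I\{\Delta(x,u)<\varepsilon\}}{q(x)},\qquad\zeta=\sum_{i\ge0}\alpha^i\,\nu P_\varpi^i .$$
By (C1) and induction on $i$, $\zeta\ll\nu$. We may therefore take $\sigma=\varpi\,d\zeta/d\nu$ in (15). With $U_m=V_m-V$, the double integral there equals
$$\zeta(U_m-\alpha P_\varpi U_m)-\zeta(\Delta_\varpi)\ \ge\ \nu(U_m)-\frac{\varepsilon}{1-\alpha}.$$
As $\varepsilon$ is arbitrary, $\limsup_n\langle\nu(U_m)\rangle_n\le0$. The claim follows from (14) and the identity $|U_m|=U_m+2(V-V_m)^+$. □

*Lemma 7. With probability one, $\nu(\Delta_{\pi_n})\to0$.*

*Proof.* Keep the notation $U_m=V_m-V$. Let $\omega_m(y)$ be the largest oscillation of $\Delta(y,\cdot)$ over a cell of $\mathcal A_m$. By uniform continuity, $\omega_m\to0$ pointwise and boundedly. Put
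$$r(y,x)=\max_u|\Delta(y,u)-\Delta(x,u)|,\qquad\omega'_m(y)=\int r(y,x)\,\mu(dx\mid C_m(y)),$$
where $C_m(y)\in\mathcal S_m$ is the cell of $y$.

The map $x\mapsto\Delta(x,\cdot)$ is bounded and Borel, with values in the separable Banach space of continuous functions on $A$. It can thus be approximated in $L^1(\mu)$ by maps constant on the cells of some $\mathcal S_j$. For $m\ge j$, $\mu(\omega_m')$ is at most twice the error of such an approximation. Hence $\mu(\omega'_m)\to0$, and so $\nu(\omega'_m)\to0$.

Since $V_m-k-\alpha PV_m=-\Delta+U_m-\alpha PU_m$, equation (9) gives, for all $u$,
$$|G_m(x,u)+w_m(x)\Delta(x,u)-N_m(x,u)|\le B_m(x),$$
where
$$B_m(x)=w_m(x)\big[e_m(Y_m(x))+r(Y_m(x),x)\big],\qquad e_m=|U_m|+\bar P|U_m|+\omega_m+K\epsilon_m.$$
Integration over each cell shows that $\mu(B_m)=\gamma_m(e_m+\omega'_m)$. The sequence $e_m+\omega_m'$ is regular. Lemmas 1, 2 and 6 therefore give
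$$\langle B_m\rangle_n\to0\quad\text{in }L^1(\mu). \tag{16}$$

It remains to control the noise $\Xi_n=\sum_{m<n}a(m)N_m$, whatever the number of action cells. Put
$$\Gamma_n(x)=\int\big(e^{\Xi_n(x,u)}+e^{-\Xi_n(x,u)}\big)\lambda(du).$$
Then $\mu(\Gamma_n)$ is a nonnegative submartingale. By Hoeffding's lemma its mean is at most $2\exp(K\sum_m\kappa_m^2a(m)^2)$. Hence, with probability one,
$$\sup_n\mu(\Gamma_n)<\infty. \tag{17}$$

Iterating (9) and using $\sum\kappa_m^2a(m)^2<\infty$, we get
$$\pi_n(x,u)\propto\exp\Big(\sum_{m<n}a(m)G_m(x,u)+O(1)\Big).$$
Fix $\varepsilon>0$, and let $q(x)>0$ be as in lemma 6. The Cauchy–Schwarz inequality gives
$$\int_{\{\Delta(x,\cdot)<\varepsilon\}}e^{\Xi_n(x,u)}\lambda(du)\ge\frac{q(x)^2}{\Gamma_n(x)}.$$
Comparing the mass of $\{\Delta(x,\cdot)\ge2\varepsilon\}$ with that of $\{\Delta(x,\cdot)<\varepsilon\}$, we conclude that
$$\int_{\{\Delta(x,\cdot)\ge2\varepsilon\}}\pi_n(x,u)\lambda(du)\le\frac{K\,\Gamma_n(x)^2}{q(x)^2}\exp\Big(-t_n\big[\varepsilon\langle w_m\rangle_n(x)-2\langle B_m\rangle_n(x)\big]\Big).$$

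By lemma 2 and (16), the square bracket tends in $\nu$-measure to $\varepsilon c(x)$, which is positive $\nu$-almost everywhere. By (17), the factor in front is bounded in $\nu$-measure. Since $t_n\to\infty$, the left side tends to zero in $\nu$-measure. It is at most one, so $\limsup_n\nu(\Delta_{\pi_n})\le2\varepsilon$. □

We can now state the convergence theorems. In both, (A), (2) and the conditions on the partitions in § 2 are in force.

**Theorem 1.** *Under* (C1) *and* (C2), *and at any speed of refinement of the partitions, the centralised algorithm satisfies, with probability one,*
$$\int|V_n-V|\,d\mu\to0,\qquad\int|V_{\pi_n}-V|\,d\mu\to0,\qquad\iint\Delta\,\pi_n\,d\lambda\,d\mu\to0 .$$

*Proof.* The third limit is lemma 7. Since $T_{\pi_n}V-V=\Delta_{\pi_n}$, lemma 4 with $s=1$ then gives $\nu((V_n-V)^+)\to0$. Together with (14), this proves the first limit. By (1),
$$0\le V_{\pi_n}-V\le\sum_{j\ge0}\alpha^j\bar P^j\Delta_{\pi_n}.$$
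Repeated use of lemma 1 shows that each term tends to zero in $L^1(\nu)$. The $j$th term is at most $K\alpha^j$, so the second limit follows. □

**Theorem 2.** *Under* (D1)–(D3), *and for every initial law, the asynchronous algorithm satisfies the conclusions of theorem 1 with the invariant law $\nu$ in place of $\mu$.*

*Proof.* Lemmas 1–7 were proved for both algorithms, and the preceding argument uses nothing else. □

Suppose that $S$ is countable, $A$ is finite and $\mu$ charges every state. Then (A) and (C1) are vacuous. Theorem 1 says that $V_n(x)\to V(x)$ at every state and that the probability of every nonoptimal action tends to zero. For finite $S$ this is the conclusion of theorem 2 of Borkar & Konda (1997), and (C2) admits all their step-sizes.

Theorem 2 also covers bounded communication delays. Suppose that $V_n(X_{n+1})$ in $\delta_n$, or $\pi_n(X_n,Z_n)$ in (6), is read with a delay of at most $N$ steps. The convexity argument of § 3 still bounds the iterates. The delays then amount to an error in $\delta_n$ of order $\max_{n-N\le m<n}\kappa_m(a(m)+b(m))$, which is an admissible $\epsilon_n$.

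## 5. Approximation issues

With frozen partitions, (4) and (5) are the renormalised form of the aggregation scheme in § 5 of Borkar & Konda (1997). To refine a partition, one copies the entries of a cell into its subcells. By theorem 1, this removes the aggregation error in the limit, and no further time scale is needed for it.

Suitable partitions always exist. Start from nested finite Borel partitions that generate the Borel sets of $S$, or that have vanishing diameters in $A$. Remove from all cells the union $N$ of the null cells. In the case of $S$, adjoin $N$ at each level to the cell containing a fixed point outside $N$. In the case of $A$, the complement of $N$ is dense. Assign each $u\in N$, level by level, to the first subcell of its previous cell whose closure contains $u$. This preserves nesting and does not increase the diameters.

Repeating each pair of partitions long enough secures the summability in (D2). Given $\mu$, $\lambda$ and the step-sizes, none of these choices depends on $k$ or $p$. One algorithm therefore serves for every model that satisfies the assumptions.

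## 6. Examples

### 6.1 *The projected actor can fail*

Take one state and two actions $a_0,a_1$, with costs $0$ and $1$, so that $V=0$. Let $y_n$ be the probability of $a_1$, and put $e_n=(1-\alpha)V_n-1$. The centralised recursion of Borkar & Konda (1997) becomes
$$V_{n+1}=V_n+b(n)\big(y_n-(1-\alpha)V_n\big),\qquad y_{n+1}=\Pi\big(y_n+a(n)(e_ny_n+\phi(n))\big),$$
where $\Pi$ is the projection onto $[0,1]$. They ask that the perturbation $\phi(n)$ diminish and have a positive density on a shrinking neighbourhood of the origin.

Given any step-sizes that they allow, put
$$r_n=\prod_{m<n}\big(1-(1-\alpha)b(m)\big).$$
Then $r_n\to0$. Let the $\phi(n)$ be independent and uniform on $[-r_n,r_n]$, which meets their requirement.

Take $y_0=1/2$. For sufficiently large $V_0$ we have $y_1=1$ and $e_1\ge r_1$. If $y_n=1$ and $e_n\ge r_n$, then $e_n+\phi(n)\ge0$, and so
$$y_{n+1}=1,\qquad e_{n+1}=\big(1-(1-\alpha)b(n)\big)e_n\ge r_{n+1}.$$
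Thus the worse action has probability one for all $n\ge1$, and $V_n\to1/(1-\alpha)$.

For $\alpha=0.99$ and $b(n)=1/(n+2)$, this perturbation decays only like $n^{-0.01}$. The example does not exclude that a larger perturbation would restore convergence.

### 6.2 *Discontinuous models*

Let $S=R^d$, let $A$ be a cube, and let $X_{n+1}=F(X_n,Z_n)+\xi_n$ with independent standard Gaussian $\xi_n$. Suppose that $F$ and $k$ are bounded, Borel, and continuous in the action. They may be discontinuous at every state. Take $\mu$ Gaussian, $\lambda$ uniform and $\beta=1$.

Scheffé's lemma gives (A). The transition densities have a common nonzero minorant, so the chain is uniformly ergodic, and its invariant law has a density. Thus (C1), (D1) and (D3) hold. Condition (D2) holds, for example, with $a(n)=b(n)=1/(n+2)$ and $O(n^{1/3})$ product cells of equal measure. Both theorems apply.

Theorem 1 does not need transition densities. For finite $A$ it covers deterministic dynamics $X_{n+1}=F(X_n,Z_n)$, provided that preimages of $\mu$-null sets under each $F(\cdot,u)$ are $\mu$-null.

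### 6.3 *Condition (C1) cannot be dropped*

Let $\mu$ be Lebesgue measure on $S=[0,1]$, and let there be one action. Let every state jump to $0$, and let $k(x)=I\{x=0\}$. Started from $V_0=0$, the centralised algorithm almost surely sees only zero costs, so $V_n\equiv0$. However, $V\ge\alpha/(1-\alpha)$ everywhere.

## 7. Further directions

Three questions are left open.

*Local clocks and feedback:* Theorem 2 uses a global clock and a fixed exploring policy. It is a counterpart of the distributed theorem of Borkar and Konda, which uses local clocks, and does not contain that theorem. Local clocks, or control of the trajectory by $\pi_n$ itself, would give different states different averaging weights in (15).

*Other models:* Condition (A) excludes some weakly continuous kernels, such as deterministic motion with a continuum of actions. For infinite $A$, our class of models and that of Kara *et al* (2023) are therefore not comparable. These kernels, unbounded costs and the average cost criterion would need further arguments.

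*Rate of convergence:* We have proved no rate. Under smoothness assumptions, one would like to know the speed of refinement that best balances the aggregation error against the sampling error.
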